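\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\E}{\mathbb{E}}

\title{Simplex Disturbance-Action Policies Compete with the Offline Optimum in
Storage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the Simplex Disturbance-Action Control (SDAC) policies of Asgari and
Neely with the offline optimum, which knows every future arrival to a leaky
storage system. One fixed SDAC policy, which spends exactly as much as it lets
leak, earns a constant fraction of the offline utility simultaneously for every
arrival sequence and every nonnegative concave Lipschitz utility of state and
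action, up to an additive constant. The fraction is $1/2$ for sums of monotone
homothetic utilities, including all monotone separable ones, and this is optimal
even for the best SDAC policy in hindsight. It is at least $1/3$ for all monotone
utilities and at least $\alpha/4$ in general, where $\alpha$ is the retention
coefficient. We then show that SDAC policies are minimax optimal among all causal
controllers in two settings. For the throughput $\log(1+\gamma u)$, the minimax
loss per period is $\log\log\log\gamma+O(1)$. A harmonic SDAC filter attains it,
and no fixed-fraction policy does. For an unknown horizon and scale-invariant
utilities, an SDAC policy attains the optimal competitive ratio exactly.
\end{abstract}

\begin{IEEEkeywords}
Online control, disturbance-action policies, storage systems, energy harvesting,
competitive analysis, offline optimum.
\end{IEEEkeywords}

\section{Introduction}

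\subsection{Motivation and Problem Setting}
\IEEEPARstart{A}{regret} bound is only as useful as its benchmark. Asgari and
Neely \cite{sdac} show that a storage system with adversarial arrivals can be
controlled almost as well as by the best SDAC policy, which is a fixed linear
filter of past arrivals. The minimax rate of this regret is now known
\cite{cumulative}. These results do not say whether the best such filter is any
good.

There is reason for doubt. A linear filter treats a trickle and a flood alike.
The offline optimum can spend quickly just before a refill and stretch the same
resource over a long drought. The known guarantees for fixed-fraction policies,
which motivated SDAC, assume i.i.d.\ arrivals \cite{shaviv,arafa}. We ask how
much SDAC loses on arbitrary arrivals, relative both to the offline optimum and
to the best nonlinear causal controller.

\subsection{Model and Information Pattern}
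We use the model of \cite{sdac}:
\begin{equation}
\label{eq:model}
x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t,
\end{equation}
with $x_1=0$, known $\alpha\in(0,1)$, and arbitrary $w_t\in[0,1]$. A causal
controller selects $u_t$ before it sees $w_t$ or the current cost. The change is
in the benchmark, which may now be any trajectory that satisfies
\eqref{eq:model}. We state results for utilities, since ratios require a zero
level. A convex cost $c$ corresponds to the utility $\max c-c$, with the maximum
taken over feasible state--action pairs.

\subsection{Contributions}
\begin{itemize}
\item \textbf{One policy for all utilities and arrivals.}
The policy $u_t=\frac{\alpha(1-\alpha)}{2-\alpha}x_t$ is competitive with the
offline optimum for every nonnegative concave Lipschitz utility
(Theorem~\ref{thm:main}). Its ratio is $1/2$ for sums of monotone homothetic
utilities, at least $1/3$ for monotone utilities, and at least $\alpha/4$ in
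general. The controllers of \cite{sdac,cumulative} inherit these ratios, also
under adversarial costs of sublinear variation (Corollary~\ref{cor:online}).

\item \textbf{Exact value of the benchmark.}
For every $\alpha$, the factor $1/2$ cannot be improved by choosing the SDAC
policy in hindsight, or by any controller that ignores the costs
(Theorem~\ref{thm:tight}).

\item \textbf{Minimax throughput gap.}
For $\log(1+\gamma u)$, the smallest worst-case loss per period of any causal
controller is $\log\log\log\gamma+O(1)$, uniformly in $\alpha\in[1/2,1)$. An SDAC
policy attains it, while fixed-fraction policies lose at least
$(1-o(1))\log\log\gamma$ (Theorem~\ref{thm:gap}).

\item \textbf{Exact optimality of linear filters.}
When the horizon is unknown and the utility class is scale invariant, the mean
impulse response of any cost-blind controller defines an SDAC policy whose
competitive ratio is at least as large (Theorem~\ref{thm:linear}). For $u^p$ this
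gives the optimal ratio over all causal controllers in closed form.
\end{itemize}

\subsection{Related Work}

\paragraph{Online control}
Disturbance-action policies were introduced as a regret benchmark in
\cite{agarwal}. Goel et al.\ \cite{goel} show that, for unconstrained linear
systems with quadratic costs, this class approximates the optimal competitive
controller, so regret minimizers inherit its ratio. Corollary~\ref{cor:online}
follows their transfer argument. Their competitive controller relies on quadratic
structure and does not respect the constraint in \eqref{eq:model}. We know of no
earlier constant-factor guarantee for general concave state--action utilities in
this model.

\paragraph{Energy harvesting}
For a finite lossless battery and i.i.d.\ arrivals of known mean, Shaviv and
\"Ozg\"ur \cite{shaviv} prove that a fixed-fraction policy is within a factor
$1/2$, and within an additive constant, of the optimal throughput. Arafa et al.\
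\cite{arafa} extend the factor to concave utilities. In the leaky model, we show
that the factor $1/2$ needs no statistical assumption, whereas a constant additive
gap is impossible. G\'omez-Vilardeb\'o and G\"und\"uz \cite{gomez} study the
worst-case rate gap for arbitrary arrivals and bound it by the logarithm of the
horizon. Our gap for leaky storage is independent of the horizon.

\paragraph{Online allocation}
If the utility is known and depends only on the action, \eqref{eq:model} is an
instance of online matching with concave returns. Devanur and Jain \cite{devanur}
obtain a ratio of at least $1-1/e$ for that problem with a nonlinear rule built
from the utility. Our policy is linear, is the same for all utilities, and allows
them to depend on the state. Banerjee et al.\ \cite{banerjee} prove minimax
optimality of another objective-independent rule, water-filling, for a different
allocation model. Lin et al.\ \cite{lin} treat concave revenues and an unknown
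horizon with a single initial inventory. Kang et al.\ \cite{kang} extend
fixed-inventory algorithms to exogenous replenishment.
Theorem~\ref{thm:linear} is a reduction in that spirit. It is lossless and its
output is a linear filter.

\paragraph{Inventory theory and coding}
Equalizing two opposing losses is familiar from inventory control \cite{levi}.
The proof of Theorem~\ref{thm:linear} uses the zero-inventory property of Wagner
and Whitin \cite{wagner}. The harmonic weights in Theorem~\ref{thm:gap} hedge
against an unknown duration as in universal coding of the integers \cite{elias}.

\section{Model and Offline Benchmark}
\label{sec:model}

Logarithms are natural, $[n]\triangleq\{1,\ldots,n\}$,
$[z]_+\triangleq\max\{z,0\}$, and $w_t=0$ for $t\le0$. Set
\[
\tau\triangleq\frac1{1-\alpha},\qquad
\sigma\triangleq\frac{\alpha}{1-\alpha},\qquad
a_t\triangleq\alpha w_{t-1},
\]
and note that $1+1/\sigma=1/\alpha$. The \emph{reserve} after acting is
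$\alpha x_t-u_t$. The part of it that will leak in the next period is
\[
y_t\triangleq(1-\alpha)(\alpha x_t-u_t),\qquad y_0\triangleq0.
\]
The map $(x,u)\mapsto(y,u)$ is linear and invertible. In these coordinates,
\eqref{eq:model} becomes
\begin{equation}
\label{eq:flow}
\sigma(y_t-y_{t-1})=a_t-y_t-u_t,\qquad y_t,u_t\ge0.
\end{equation}
Since $x_t\le\tau$, every feasible pair lies in
\[
\mathcal D\triangleq\{(y,u)\in\mathbb R_{\ge0}^2:(\sigma+1)y+u\le\sigma\}.
\]

Fix $L,M>0$. A \emph{utility} is a concave function $F:\mathcal D\to[0,M]$ that
is $L$-Lipschitz for $\|\cdot\|_1$. It is \emph{monotone} if it extends to a
concave, coordinatewise nondecreasing function on $\mathbb R_{\ge0}^2$. It is a
\emph{homothetic sum} if
\begin{equation}
\label{eq:homothetic}
F(y,u)=\sum_{j=1}^J g_j\bigl(\zeta_j(y,u)\bigr),
\end{equation}
where all $g_j$ and $\zeta_j$ are nonnegative, concave, and nondecreasing, and
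each $\zeta_j$ is positively homogeneous of degree one.

\begin{remark}[Examples]
The state $x$ is a nonnegative linear combination of $y$ and $u$. Hence
\eqref{eq:homothetic} covers every sum of nonnegative nondecreasing concave
functions of the state, the reserve, and the action. It also covers coupled terms
such as $g(\min\{x,cu\})$.
\end{remark}

For utilities $F_1,\ldots,F_T$, the \emph{offline optimum} is
\[
\OPT_T\triangleq\max\sum_{t=1}^TF_t(y_t,u_t),
\]
where the maximum is over all trajectories that satisfy \eqref{eq:flow}. Unless
stated otherwise, $F_t=F$ for all $t$. A controller is \emph{cost-blind} if its
actions depend only on past arrivals and its own randomization.

Let $\mathcal M_\infty$ be the set of nonnegative sequences $\mathbf m$ with
$\sum_i m_i\le1$. The SDAC policy with parameter $\mathbf m$ is
\begin{equation}
\label{eq:sdac}
u_t(\mathbf m)=\sum_{i\ge1}m_i\alpha^iw_{t-i}.
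\end{equation}
These policies are feasible, and they include every fixed-fraction policy
$u_t=kx_t$ with $k\in[0,\alpha]$ \cite{sdac}.

\section{The Balanced Policy}
\label{sec:balanced}

\subsection{Definition}
The \emph{balanced policy} sets $u_t=y_t$, or equivalently
\[
u_t=\frac{\alpha(1-\alpha)}{2-\alpha}\,x_t.
\]
We write $b_t$ for the common value of its action and its leakage. By
\eqref{eq:flow} and induction,
\begin{equation}
\label{eq:balanced}
\sigma(b_t-b_{t-1})=a_t-2b_t,\qquad 0\le b_t\le\alpha/2.
\end{equation}
From now on, $(y_t,u_t)$ denotes an arbitrary feasible trajectory on the same
arrivals, and $I=\{t_0+1,\ldots,t_1\}$ is an interval of times.

\subsection{Structural Properties}
A period-by-period comparison with the balanced policy fails for two reasons.
The comparator may keep its resource far longer, and it may spend it in much
larger bursts. The first lemma handles slow depletion through a virtual storage
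with level $\psi_t$ and outflow $z_t$. The second smooths bursts.

\begin{lemma}[Comparison with a virtual storage]
\label{lem:virtual}
Let $g:\mathbb R_{\ge0}\to\mathbb R$ be concave, nondecreasing, and
$\lambda$-Lipschitz, with $g(0)=0$. Let $\psi_t,z_t\ge0$ satisfy
\begin{equation}
\label{eq:virtual}
\sigma(\psi_t-\psi_{t-1})\le a_t-z_t.
\end{equation}
Suppose that, for some $q_t>0$ with $q_t\ge\max\{\psi_t,z_t\}$,
\begin{equation}
\label{eq:reward}
R_t\le\min\{2g(\psi_t),\;z_tg(q_t)/q_t\}.
\end{equation}
Then
\[
\sum_{t\in I}R_t\le2\sum_{t\in I}g(b_t)+\sigma\lambda\psi_{t_0}.
\]
\end{lemma}

\begin{proof}
Define $V(z)\triangleq\sum_{j\ge1}g(\alpha^jz)$. This function is concave and
nondecreasing, with $0\le V(z)\le\sigma\lambda z$ and
$V(z+z/\sigma)-V(z)=g(z)$. Concavity gives
\begin{align}
V(b_t+2b_t/\sigma)-V(b_t)&\le2g(b_t),\label{eq:V1}\\
V(\psi_t+z_t/\sigma)-V(\psi_t)
&\ge V(q_t+z_t/\sigma)-V(q_t)\notag\\
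&\ge z_tg(q_t)/q_t\ge R_t.\label{eq:V2}
\end{align}
Let $\Phi_t\triangleq[V(\psi_t)-V(b_t)]_+$. We claim that
\begin{equation}
\label{eq:drift}
R_t+\Phi_t\le2g(b_t)+\Phi_{t-1}.
\end{equation}
If $\psi_t\le b_t$, then $\Phi_t=0$ and $R_t\le2g(\psi_t)\le2g(b_t)$, so
\eqref{eq:drift} holds. Suppose that $\psi_t>b_t$. Adding the same nonnegative
number to $\psi$ and $b$ cannot increase $[V(\psi)-V(b)]_+$. Together with
\eqref{eq:balanced}, \eqref{eq:virtual}, \eqref{eq:V1}, and \eqref{eq:V2}, this
gives
\begin{align*}
\Phi_{t-1}
&\ge V(\psi_{t-1}+a_t/\sigma)-V(b_{t-1}+a_t/\sigma)\\
&\ge V(\psi_t+z_t/\sigma)-V(b_t+2b_t/\sigma)\\
&\ge\Phi_t+R_t-2g(b_t).
\end{align*}
Sum \eqref{eq:drift} over $I$ and use $\Phi_{t_0}\le\sigma\lambda\psi_{t_0}$.
\end{proof}

\begin{lemma}[Smoothing]
\label{lem:smooth}
Let $G$ be nonnegative, concave, and nondecreasing on $\mathbb R_{\ge0}^d$, and
let $c\ge0$. If $v_t,p_t\in\mathbb R_{\ge0}^d$ satisfy
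$v_t\le p_t+c(p_t-p_{t-1})$ coordinatewise, then
\[
\sum_{t\in I}G(v_t)\le\sum_{t\in I}G(p_t)+c\,G(p_{t_1}).
\]
\end{lemma}

\begin{proof}
We have $p_t\ge(v_t+cp_{t-1})/(1+c)$. Therefore,
$(1+c)G(p_t)\ge G(v_t)+cG(p_{t-1})$. Sum over $I$.
\end{proof}

The two lemmas fit together through one virtual storage, which does not depend
on the utility. Set $\xi_0=0$ and define
\begin{equation}
\label{eq:xi}
\begin{gathered}
\sigma(\xi_t-\xi_{t-1})=2(u_t-\xi_t),\\
\psi_t\triangleq y_t+\xi_t/2,\qquad z_t\triangleq y_t+\xi_t.
\end{gathered}
\end{equation}
Thus, the comparator's spending passes through a buffer that drains at the same
speed as the balanced policy. We have $\xi_t\ge0$ and
$\psi_t\le z_t\le2\psi_t$. By \eqref{eq:flow}, condition \eqref{eq:virtual} holds
with equality, and induction gives $\psi_t\le1$. Since
$g(z_t)\le g(2\psi_t)\le2g(\psi_t)$, Lemma~\ref{lem:virtual} applies with
$R_t=g(z_t)$ and $q_t=z_t$, or $q_t=1$ when $z_t=0$. For every $g$ as in that
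lemma,
\begin{equation}
\label{eq:key}
\sum_{t\in I}g(y_t+\xi_t)\le2\sum_{t\in I}g(b_t)+\sigma\lambda.
\end{equation}

\section{Competitive Guarantees}
\label{sec:guarantees}

The next theorem is our main result. Proofs for this section appear in
Appendix~\ref{app:main}.

\begin{theorem}[Universal competitiveness]
\label{thm:main}
There is a constant $C=C(\alpha,L,M)$ such that, for every utility $F$, every
arrival sequence, every feasible trajectory, and every interval $I$,
\[
\sum_{t\in I}F(b_t,b_t)\ge\rho\sum_{t\in I}F(y_t,u_t)-C,
\]
where
\begin{enumerate}
\item[(i)] $\rho=1/2$ if $F$ is a homothetic sum;
\item[(ii)] $\rho=1/3$ if $F$ is monotone;
\item[(iii)] $\rho=\alpha/4$ in all cases.
\end{enumerate}
In particular, the balanced policy earns at least $\rho\OPT_T-C$.
\end{theorem}

For convex Lipschitz costs with bounded subgradients, the online controller of
\cite{sdac} has regret $O(\sqrt{T\log\log T})$ against every policy in
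$\mathcal M_\infty$, and that of \cite[Cor.~5.5]{cumulative} has regret
$O(\sqrt T)$. Theorem~\ref{thm:main} converts these bounds into guarantees
against the offline optimum.

\begin{corollary}[Online controllers under time-varying costs]
\label{cor:online}
Let $F_1,\ldots,F_T$ all belong to one of the classes in Theorem~\ref{thm:main},
and let $\rho$ be its ratio. Define
\[
\Delta_T\triangleq\sum_{t<T}\max_{\mathcal D}|F_{t+1}-F_t|.
\]
A controller whose regret against $\mathcal M_\infty$ is at most
$\operatorname{Reg}_T$ earns at least
\[
\rho\OPT_T-\operatorname{Reg}_T-O\bigl(\sqrt{T(1+\Delta_T)}\bigr).
\]
The implied constant depends only on $\alpha$, $L$, and $M$.
\end{corollary}

\begin{theorem}[The factor $1/2$ is optimal]
\label{thm:tight}
Fix $\alpha\in(0,1)$ and $\rho>1/2$.
\begin{enumerate}
\item[(i)] There is a homothetic sum $F(y,u)=g(y)+u$ such that, for infinitely
many $T$ and suitable arrivals, every policy in $\mathcal M_\infty$ earns at most
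$\rho\OPT_T-\Omega(T)$.
\item[(ii)] Let $w_t\equiv1$. For every $T$ and every cost-blind controller,
possibly randomized, the expected utility is at most $\frac12\OPT_T+\tau$ for
$F=u$ or for $F=y$.
\end{enumerate}
\end{theorem}

Thus, over homothetic sums, the worst-case long-run ratio between the SDAC
benchmark and the offline optimum is exactly $1/2$, for every retention
coefficient.

\section{Minimax Optimality Among Causal Controllers}
\label{sec:minimax}

We now compare SDAC with nonlinear and randomized controllers. Proofs appear in
Appendices~\ref{app:gap} and~\ref{app:linear}.

\subsection{Throughput}
Let $F=\log(1+\gamma u)$, where $\gamma$ is the signal-to-noise ratio at the peak
arrival rate. For a causal controller $\mathcal A$, which may know $\gamma$ and
$T$, define
\[
\Gap(\mathcal A)\triangleq\limsup_{T\to\infty}\frac1T\sup_w
\Bigl(\OPT_T-\E\sum_{t=1}^T\log(1+\gamma u_t^{\mathcal A})\Bigr).
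\]

\begin{theorem}[Minimax throughput gap]
\label{thm:gap}
Let $\alpha\in[1/2,1)$ and $\gamma\ge2^{16}$. Set $n=\lceil\tau\rceil$,
$K=\lceil\log\gamma\rceil$, and $\Lambda=\log(1+2K)$.
\begin{enumerate}
\item[(i)] The SDAC policy with memory $2Kn$ and weights
$m_i=1/(\Lambda(n+i))$ has gap at most $\log(17\Lambda)$.
\item[(ii)] Every causal controller, possibly randomized, has gap at least
$\log\lfloor\log_2\log_{256}\gamma\rfloor-5$.
\item[(iii)] Every fixed-fraction policy has gap at least
$\log\log\gamma-\log\log\log\gamma-O(1)$.
\end{enumerate}
In particular, $\inf_{\mathcal A}\Gap(\mathcal A)=\log\log\log\gamma+O(1)$. All
implied constants are absolute.
\end{theorem}

Enlarging the class from fixed fractions to SDAC therefore reduces the gap
exponentially. Enlarging it further, to all causal controllers, gains at most a
constant.

\subsection{Unknown Horizon}
Here we require a ratio at every horizon, with no additive term. Let $\mathcal C$
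be a set of sequences $(f_t)_{t\ge1}$ of continuous, concave, nondecreasing
functions of the action, defined on $\mathbb R_{\ge0}$ with $f_t(0)=0$. No
Lipschitz condition is needed. Call $\mathcal C$ \emph{invariant} if, for every
member and every $W>0$, the sequences $(f_{t+1})_t$ and $(f_t(W\,\cdot))_t$ are
positive multiples of members. Examples include a single power $u^p$, the set of
all time-invariant utilities, and the sequences $\log(1+h_tu)$ with adversarial
gains whose ratios $h_{t+1}/h_t$ lie in a given interval.

A controller that is not told the horizon is \emph{$\rho$-competitive on $w$} if
$\E\sum_{t\le T}f_t(u_t)\ge\rho\OPT_T$ for all $T$ and all members of
$\mathcal C$.

\begin{theorem}[Linearization]
\label{thm:linear}
Let $\mathcal C$ be invariant. Suppose a cost-blind controller, possibly
randomized, is $\rho$-competitive on the pulse $w=(1,0,0,\ldots)$, and let
$u_t^{\mathcal A}$ be its actions on that pulse. Then
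\[
m_i\triangleq\alpha^{-i}\,\E[u^{\mathcal A}_{i+1}],\qquad i\ge1,
\]
defines an SDAC policy that is $\rho$-competitive on every arrival sequence.
\end{theorem}

When $\mathcal C$ has a single member, cost-blindness is no restriction.

\begin{corollary}[Power utilities]
\label{cor:power}
Let $f_t(u)=u^p$ with $0<p<1$. Define
\[
S_i\triangleq\sum_{j=1}^i\alpha^{jp/(1-p)},\qquad
\delta_i\triangleq S_i^{1-p}-S_{i-1}^{1-p},
\]
and $Z\triangleq\sum_{i\ge1}\alpha^{-i}\delta_i^{1/p}$. The largest ratio that a
causal randomized controller can guarantee on all arrival sequences is $Z^{-p}$.
The SDAC policy $m_i=\alpha^{-i}\delta_i^{1/p}/Z$ attains it.
\end{corollary}

\section{Discussion and Extensions}

\paragraph{Random costs}
Suppose the arrivals are fixed and the $F_t$ are random, with a common law on one
of the classes in Theorem~\ref{thm:main}. The balanced policy does not depend on
$F$, so the theorem can be averaged over this law. The same ratio then holds in
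expectation against every trajectory chosen from the arrivals and the law. This
covers stationary fading that is unknown to the transmitter.

\paragraph{Remaining gaps}
We have not shown that the constants $1/3$ and $\alpha/4$ are sharp. We know of no
monotone utility for which the balanced policy falls below $1/2$. The instances in
Theorem~\ref{thm:tight} reward the reserve, so a better filter may exist for
utilities of the action alone. That theorem also places no limit on controllers
that are both nonlinear and adapted to the cost.

\paragraph{Overflow}
As in \cite{sdac}, the storage never overflows. Lemma~\ref{lem:virtual} uses the
fact that the balanced policy receives every arrival in full, and we make no
claim for smaller capacities.

\section{Conclusion}
We measured the SDAC benchmark against the offline optimum. One linear policy is
within a constant factor of that optimum for every concave utility and every
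arrival sequence, and the factor is exactly $1/2$ for homothetic sums. Regret
bounds against SDAC are therefore competitive guarantees as well. For throughput,
nonlinear control improves the worst-case gap by at most a constant. For power
utilities and an unknown horizon, it does not improve the worst-case ratio at
all.

\appendices
\section{Proofs for the Competitive Guarantees}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, $O(1)$ depends only on $\alpha,L,M$, and all sums are over $I$.
Adding a nonnegative constant to a utility preserves the claim. In (i) and (ii)
we may therefore assume that $F(0,0)=0$.

\emph{Part (i).}
A term with $\zeta_j(1,1)=0$ vanishes identically. After rescaling the other
terms, assume that $\zeta_j(1,1)=1$ for all $j$. Then $F(z,z)=\sum_jg_j(z)$, so
the Lipschitz constants $\lambda_j=g_j'(0+)$ sum to at most $2L$.

Fix $j$. A supergradient of $\zeta_j$ at $(1,1)$ is nonnegative, and by
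homogeneity its coordinates sum to one. Hence, for some $\mu\in[0,1]$,
\[
\zeta_j(y_t,u_t)\le v_t\triangleq(1-\mu)y_t+\mu u_t.
\]
With $\xi_t$ from \eqref{eq:xi}, set
\[
\kappa=\min\{1,2-2\mu\},\quad\theta=\min\{\mu,\tfrac12\},\quad
p_t=\kappa y_t+\xi_t.
\]
By \eqref{eq:flow}, \eqref{eq:xi}, and $a_t\ge0$,
\begin{align*}
&p_t+\theta\sigma(p_t-p_{t-1})\\
&\quad\ge\kappa y_t+\xi_t+\theta\bigl(2u_t-2\xi_t-\kappa y_t-\kappa u_t\bigr)\\
&\quad=\kappa(1-\theta)y_t+\theta(2-\kappa)u_t+(1-2\theta)\xi_t.
\end{align*}
In both cases $\mu\le1/2$ and $\mu\ge1/2$, we have $\kappa(1-\theta)=1-\mu$ and
$\theta(2-\kappa)=\mu$. The last line is therefore at least $v_t$. Since
$p_t\le y_t+\xi_t\le2$, Lemma~\ref{lem:smooth} and \eqref{eq:key} give
\begin{align*}
\sum_tg_j(v_t)&\le\sum_tg_j(y_t+\xi_t)+\sigma\lambda_j\\
&\le2\sum_tg_j(b_t)+2\sigma\lambda_j.
\end{align*}
Summing over $j$ proves (i).

\emph{Part (ii).}
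Let $o_t=y_t+u_t$, so that $F(y_t,u_t)\le F(o_t,o_t)$. Both $o_t$ and $b_t$ lie in
$[0,\sigma]$. On this interval, the concave nondecreasing function $F(z,z)$ has
the representation
\[
F(z,z)=\int_{(0,\sigma]}\min\{z,\theta\}\,\nu(d\theta)
\]
for a nonnegative measure $\nu$ of mass at most $2L$. Fix $\theta$ and apply
Lemma~\ref{lem:virtual} with $g(z)=\min\{z,\theta\}$ and
\begin{align*}
\psi_t&=\tfrac13(\theta+2y_t),&z_t&=\tfrac23o_t,\\
q_t&=\max\{\theta,o_t\},&R_t&=\tfrac23\min\{o_t,\theta\}.
\end{align*}
Condition \eqref{eq:virtual} follows from \eqref{eq:flow}. Also,
$q_t\ge\max\{\psi_t,z_t\}$, $z_tg(q_t)/q_t=R_t$, and
$2g(\psi_t)\ge2\theta/3\ge R_t$. Hence
\[
\sum_t\min\{o_t,\theta\}\le3\sum_t\min\{b_t,\theta\}+O(1).
\]
Integrating with respect to $\nu$ proves (ii).

\emph{Part (iii).}
For $p=(y,u)\in\mathbb R_{\ge0}^2$, let
$\phi(p)=((\sigma+1)y+u)/\sigma$, so that $\mathcal D=\{\phi\le1\}$. For $s\ge0$,
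define
\[
\widetilde F(p,s)\triangleq(\phi(p)+s)\,F\Bigl(\frac{p}{\phi(p)+s}\Bigr),
\]
with value zero at the origin. This is a perspective of $F$ composed with a
linear map, so it is concave and positively homogeneous on $\mathbb R_{\ge0}^3$.
It is thus superadditive. Being nonnegative, it is nondecreasing in every
coordinate.

Let $G(p)=\widetilde F(p,1)$. On $\mathcal D$, we have
$F(p)=\widetilde F(p,1-\phi(p))\le G(p)$. From $b_t\le\alpha/2$ we obtain
$\phi(b_t,b_t)\le1-\alpha/2$, and hence
\begin{equation}
\label{eq:room}
F(b_t,b_t)\ge\widetilde F\bigl((\alpha b_t,\alpha b_t),\tfrac\alpha2\bigr)
=\tfrac\alpha2\,G(2b_t,2b_t).
\end{equation}
Set $p_t=(2y_t+\xi_t,\xi_t)$. By \eqref{eq:flow} and \eqref{eq:xi},
\[
p_t+\tfrac\sigma2(p_t-p_{t-1})=(y_t+a_t,u_t)\ge(y_t,u_t).
\]
Both coordinates of $p_t$ are at most $2(y_t+\xi_t)$. The function
$g(z)=G(2z,2z)-G(0,0)$ is concave and nondecreasing, and
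$g'(0+)\le2\phi(1,1)M+4L$. Lemma~\ref{lem:smooth} and \eqref{eq:key} give
\begin{align*}
\sum_tF(y_t,u_t)&\le\sum_tG(p_t)+O(1)\\
&\le\sum_t\bigl(G(0,0)+g(y_t+\xi_t)\bigr)+O(1)\\
&\le2\sum_tG(2b_t,2b_t)+O(1).
\end{align*}
Combining this with \eqref{eq:room} proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Divide $[T]$ into $\lceil T/n\rceil$ intervals of length at most $n$. On each
interval, replace all utilities by the first one and apply
Theorem~\ref{thm:main} to the offline optimal trajectory. The replacement changes
the total utility of any trajectory by at most $n\Delta_T$. Hence the balanced
policy earns at least $\rho\OPT_T-C\lceil T/n\rceil-2n\Delta_T$. Take
$n=\lceil\sqrt{T/(1+\Delta_T)}\rceil$ and use $\Delta_T\le MT$. The claim follows
because the balanced policy is an SDAC policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Part (i).}
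Fix $\mathbf m\in\mathcal M_\infty$ and let
$\mu=\sum_im_i\alpha^{i-1}\in[0,1]$. By induction, the reserve of this policy is
\[
\sum_{j\ge1}\alpha^j\Bigl(1-\sum_{i\le j}m_i\Bigr)w_{t-j}.
\]
The coefficients are nonnegative and sum to $\alpha\tau(1-\mu)$. If all arrivals
before time $t$ are at most $\bar w$, it follows that
\[
u_t(\mathbf m)\le\alpha\mu\bar w,\qquad y_t(\mathbf m)\le\alpha(1-\mu)\bar w.
\]
Choose a positive integer $r$ with $1+2/r<2\rho$, and let
\[
F(y,u)=u+r\min\{y,\alpha/r^2\}.
\]
For $T=(r+1)N$, set $w_t=r^{-2}$ for $t\le rN$ and $w_t=1$ afterward. The policy
earns at most
\[
rN\Bigl(\frac{\alpha}{r^2}+\frac{\alpha(1-\mu)}r\Bigr)
+N\Bigl(\alpha\mu+\frac\alpha r\Bigr)=\alpha N\Bigl(1+\frac2r\Bigr).
\]
A comparator that spends nothing through time $rN$ has
$y_t=\alpha(1-\alpha^{t-1})/r^2$ during that phase. It can then spend $\alpha$ in
each of the last $N-1$ periods. Thus, $\OPT_T\ge2\alpha N-\alpha(1+\tau)$, which
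proves (i).

\emph{Part (ii).}
Summing \eqref{eq:flow} gives $\sum_t(y_t+u_t)\le\alpha T$ for every trajectory.
The law of a cost-blind trajectory is the same under both utilities, so one of
its two expected totals is at most $\alpha T/2$. Always spending everything and
never spending show that $\OPT_T\ge\alpha(T-\tau)$ for $F=u$ and $F=y$,
respectively.
\end{proof}

\section{Proofs for the Minimax Throughput Gap}
\label{app:gap}

Since $\alpha\ge1/2$, we have $\tau\le n\le2\tau$ and $1/8\le\alpha^n\le1/e$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Let $N=Kn$, so that $\alpha^N\le1/\gamma$. The weights are admissible because
$\sum_{i=1}^{2N}(n+i)^{-1}\le\Lambda$. Extend $w$ by zeros after time $T$ and
define
\[
U_t\triangleq\frac1\gamma+\sum_{i=1}^{2N}\frac{\alpha^iw_{t-i}}{n+i}.
\]
Since $\Lambda\ge1$, we have $1+\gamma u_t(\mathbf m)\ge\gamma U_t/\Lambda$. By
Jensen's inequality, the average loss against a feasible action sequence $(u_t)$
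is at most
\begin{equation}
\label{eq:jensen}
\log\Lambda+\log\Bigl(1+\frac1T\sum_{t=1}^T\frac{u_t}{U_t}\Bigr).
\end{equation}
Charging each action to the stored arrivals proportionally gives
$u_t=\sum_{s<t}\pi_{s,t}\alpha^{t-s}w_s$, with $\pi_{s,t}\ge0$ and
$\sum_t\pi_{s,t}\le1$. Therefore,
\begin{equation}
\label{eq:sup}
\sum_{t=1}^T\frac{u_t}{U_t}\le\sum_{s<T}\sup_{t>s}\frac{\alpha^{t-s}w_s}{U_t}.
\end{equation}
We bound three ranges of the delay $t-s$ separately.

\emph{Delays above $N$.}
Each ratio is at most $\gamma\alpha^N\le1$, so this range contributes at most
$T$.

\emph{Delays at most $n$.}
Let $\beta=\alpha(n+1)/(n+2)$. From $U_t$ to $U_{t+1}$, each term with $i<2N$ is
multiplied by at least $\beta$. The term with $i=2N$ disappears, and it is at
most $1/(\gamma(n+2))\le(1-\beta)/\gamma$. Hence
\[
U_{t+1}\ge\beta U_t+\frac{\alpha w_t}{n+1}.
\]
For $s<t\le s+n$, this gives $U_t\ge\alpha^{t-s-1}U_{s+1}/e$, and so
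\begin{align*}
\frac{\alpha^{t-s}w_s}{U_t}\le\frac{e\alpha w_s}{U_{s+1}}
&\le e(n+1)\Bigl(1-\frac{\beta U_s}{U_{s+1}}\Bigr)\\
&\le e(n+1)\log\frac{U_{s+1}}{\beta U_s}.
\end{align*}
The sum over $s$ telescopes. Since $(n+1)\log(1/\beta)\le1+\log16$ and
$U_T/U_1\le1+\gamma$, this range contributes at most $11T+o(T)$.

\emph{Delays in $(n,N]$.}
Let $D_t=\alpha^{-t}U_t$ and $\widetilde w_s=\alpha^{-s}w_s$, so that the ratio is
$\widetilde w_s/D_t$. Fix a block $B=\{a+1,\ldots,a+N\}$. For $s\in B$, set
\[
d_s\triangleq\min\{D_t:s+n<t\le a+2N+1\}.
\]
This quantity is nondecreasing in $s$, and the contribution of $s$ is at most
$\widetilde w_s/d_s$. Let $s_0=a+1$. While $s_j\in B$, let $s_{j+1}$ attain the
minimum defining $d_{s_j}$. Then $n<s_{j+1}-s_j\le2N$, so
\[
d_{s_j}=D_{s_{j+1}}\ge\frac1{2(s_{j+1}-s_j)}
\sum_{s=s_j}^{s_{j+1}-1}\widetilde w_s.
\]
It follows that
\[
\sum_{s\in B}\frac{\widetilde w_s}{d_s}\le2\sum_j(s_{j+1}-s_j)\le4N.
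\]
Summing over blocks, this range contributes at most $4(T+N)$.

The right-hand side of \eqref{eq:sup} is thus at most $16T+o(T)$, uniformly in
$w$. Substitution into \eqref{eq:jensen} proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii) and (iii)]
Let $J=\lfloor\log_2\log_{256}\gamma\rfloor\ge1$ and $Q=2^Jn$. Then
\begin{equation}
\label{eq:floor}
\gamma\alpha^Q\tau/Q\ge\gamma\,8^{-2^J}2^{-J-1}\ge\gamma\,16^{-2^J}\ge\sqrt\gamma.
\end{equation}
Starting at $t=2$, divide time into cycles. A cycle has $n$ \emph{wet} periods
with $w_{t-1}=1$, followed by $P\le Q$ \emph{dry} periods with $w_{t-1}=0$.

The comparator spends $\alpha/2\ge1/4$ in each wet period. This leaves a reserve
of at least $\frac\alpha2\tau(1-\alpha^n)\ge\tau/8$, so it can spend
$\alpha^i\tau/(8P)$ in dry period $i$.

Any controller spends at most $\tau+n\le2n$ during the wet periods. By concavity,
it gains at most $n\log8$ over the comparator there. Condition on the history
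through the wet periods and on the controller's random seed. Its action in dry
period $i$, if that period occurs, is then $\alpha^i\tau q_i$, where the $q_i$ do
not depend on $P$ and $\sum_{i\le Q}q_i\le1$. Set $q_i'=q_i+\gamma^{-1/2}/Q$, so
that $\sum_{i\le Q}q_i'\le2$. By \eqref{eq:floor},
$1+\gamma\alpha^i\tau q_i\le\gamma\alpha^i\tau q_i'$. The loss in the cycle is
therefore at least
\begin{equation}
\label{eq:cycle}
-n\log8-\sum_{i=1}^P\log(8Pq_i').
\end{equation}

\emph{Part (ii).}
Draw the dry lengths independently, with $\Pr(P=2^jn)=c2^{-j}$ for $j\in[J]$,
where $c\ge1$ normalizes the law. Then $\E P=cnJ$ and $i\Pr(P\ge i)\le2cn$ for all
$i$. Jensen's inequality with weights $\Pr(P\ge i)/\E P$ gives
\[
\E\sum_{i=1}^P\log(iq_i')\le(\E P)\log\frac4J.
\]
Also, $\sum_{i\le P}\log(P/i)\le P$. By \eqref{eq:cycle}, the conditional expected
loss in a cycle is at least
\[
(\E P)\log\frac{J}{32e}-n\log8\ge(\E P+n)(\log J-5).
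\]
The last step uses $\E P\ge nJ$, $5-\log(32e)\ge1/2$, and $J/2\ge\log J$.

Extend the controller by zero actions after time $T$, and sum over the cycles
that start by time $T$. Whether a cycle is included is determined before its
length is drawn. The last cycle has length and utility bounded independently of
$T$. The expected loss through time $T$ is thus at least $T(\log J-5)-o(T)$, and
some deterministic arrival sequence does at least as much harm.

\emph{Part (iii).}
Consider $u_t=kx_t$ and let $\kappa=k/\alpha$. Suppose first that
$\kappa Q<12\log\log\gamma$. Then $k\tau=O(\log\log\gamma/\log\gamma)$. Under
$w_t\equiv1$, the policy spends at most $k\tau$ per period, while a comparator
spends $\alpha$. The gap is at least
\[
\log\frac{1+\gamma/2}{1+\gamma k\tau}\ge\log\log\gamma-\log\log\log\gamma-O(1).
\]
Otherwise, take $P=Q$ in every cycle. Here $q_i\le\kappa(1-\kappa)^{i-1}$. For
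$i>Q/2$,
\[
Qq_i'\le2e^{-\kappa Q/4}+\gamma^{-1/2}=O\bigl((\log\gamma)^{-3}\bigr).
\]
By concavity, $\sum_{i\le Q/2}\log(8Qq_i')\le\frac Q2\log32$. Since
$Q/2\ge(Q+n)/3$, the bound \eqref{eq:cycle} gives a loss of at least
$\log\log\gamma-O(1)$ per period.
\end{proof}

\section{Proofs for the Unknown Horizon}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Feasibility on the pulse gives $\sum_i\alpha^{-i}u^{\mathcal A}_{i+1}\le1$, so
$\mathbf m\in\mathcal M_\infty$. Fix $(f_t)\in\mathcal C$, a time $j\ge1$, and
$v_1,\ldots,v_P\ge0$ with $W=\sum_i\alpha^{-i}v_i>0$. The actions $v_i/W$ at
times $i+1$ are feasible on the pulse. Apply the hypothesis at horizon $P+1$ to
the sequence $(f_{j+t-1}(W\,\cdot))_t$, as invariance permits. Jensen's inequality
gives
\begin{equation}
\label{eq:block}
\sum_{i=1}^Pf_{j+i}(W\alpha^im_i)\ge\rho\sum_{i=1}^Pf_{j+i}(v_i).
\end{equation}

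Now fix arrivals $w$, a horizon $T\ge2$, and feasible actions $u_1=0,u_2,\ldots,u_T$.
For $w'\in\mathbb R_{\ge0}^{T-1}$, the reserve under these actions is
\[
s_t(w')=\alpha^t\Bigl(\sum_{j<t}\alpha^{-j}w_j'-\sum_{j\le t}\alpha^{-j}u_j\Bigr).
\]
Let $\mathcal P$ be the bounded polytope of all $w'\ge0$ with $s_t(w')\ge0$ for
$t<T$ and $s_T(w')=0$. Its points may have coordinates above one. Truncating the
partial sums of $\alpha^{-j}w_j$ at $\sum_{j\le T}\alpha^{-j}u_j$ gives a point of
$\mathcal P$ below $w$. The total utility of the filter \eqref{eq:sdac} is concave
and nondecreasing in the arrivals. It therefore suffices to show that it is at
least $\rho\sum_tf_t(u_t)$ at each vertex $w'$ of $\mathcal P$.

At a vertex, $w_j'>0$ implies $s_j(w')=0$. Otherwise, there is a last $l<j$ with
$w_l'>0$, and $s_t(w')>0$ for all $l<t\le j$. Changing $w_l'$ by
$\pm\varepsilon\alpha^l$ and $w_j'$ by $\mp\varepsilon\alpha^j$ affects only these
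reserves. For small $\varepsilon$, both perturbed points lie in $\mathcal P$,
which is a contradiction.

If $w'=0$, all actions are zero and there is nothing to prove. Otherwise, let
$j_1<\cdots<j_R$ be the positive coordinates of $w'$, and set $j_{R+1}=T$. Then
$u_t=0$ for $t\le j_1$, and
\[
w'_{j_r}=\sum_{t=j_r+1}^{j_{r+1}}\alpha^{j_r-t}u_t,\qquad r\in[R].
\]
At time $j_r+i$, the filter spends at least $w'_{j_r}\alpha^im_i$. Apply
\eqref{eq:block} to each block $(j_r,j_{r+1}]$ and sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $Z<\infty$ because $\delta_i=O(\alpha^{ip/(1-p)})$. By H\"older's
inequality, $\OPT_{P+1}=S_P^{1-p}=\sum_{i\le P}\delta_i$ on the pulse. The stated
policy earns $Z^{-p}\delta_i$ at time $i+1$. It is thus $Z^{-p}$-competitive on
the pulse and, by Theorem~\ref{thm:linear}, on every arrival sequence.

Conversely, if some controller has ratio $\rho>0$, Theorem~\ref{thm:linear}
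supplies an SDAC parameter $\mathbf m$ with that ratio. The numbers
$r_i=(\alpha^im_i)^p/\rho$ then satisfy $\sum_{i\le P}(r_i-\delta_i)\ge0$ for all
$P$. Convexity of $r^{1/p}$ gives
\begin{align*}
\rho^{-1/p}&\ge\sum_{i\le P}\alpha^{-i}r_i^{1/p}\\
&\ge\sum_{i\le P}\alpha^{-i}\delta_i^{1/p}
+\frac1p\sum_{i\le P}\lambda_i(r_i-\delta_i),
\end{align*}
where
\[
\lambda_i=\alpha^{-i}\delta_i^{(1-p)/p}
=\Bigl(\frac{\delta_i}{S_i-S_{i-1}}\Bigr)^{(1-p)/p}.
\]
The fractions are successive chord slopes of the concave function $S^{1-p}$, so
$\lambda_i$ is positive and nonincreasing. Summation by parts shows that the last
sum is nonnegative. Letting $P\to\infty$ gives $\rho\le Z^{-p}$.
\end{proof}

\end{document}
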